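# Why Square? The Long-Run Price of Stationarizing a Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qu, Namkoong, and Zeevi make Bayesian regret minimization stationary by summing the squares of the per-round regrets, and they use the resulting Bellman-optimal policy as a benchmark for Thompson Sampling. We ask how much ordinary regret this benchmark incurs in the long run, and what happens if the square is replaced by another power $p>1$. We answer both questions for two-armed Gaussian bandits. For $1<p<3$, the Bayesian regret of the Bellman-optimal policy is asymptotically exactly $p$ times the smallest possible. In particular, the squared-regret benchmark eventually incurs twice the regret of Thompson Sampling. At $p=3$ there is a phase transition. For larger powers, the optimal policy postpones exploration, and its regret grows as $T^{(p-3)/(p-1)+o(1)}$.

**Keywords:** Multi-armed Bandit, Bayesian Regret, Bellman Equation, Thompson Sampling, Phase Transition

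## 1. Introduction

**Background and motivation.** Let $r_t$ be the posterior expected regret of a bandit policy $Q$ in round $t$. Minimizing the Bayesian regret $\mathcal R_T(Q)=\mathbb E\sum_{t<T}r_t$ leads to a different policy for every horizon. Qu, Namkoong, and Zeevi (2025) remove the horizon by means of Hölder's inequality:
$$
\mathcal R_T(Q)\le T^{1-1/p}\,[\mathcal R^p(Q)]^{1/p},\qquad \mathcal R^p(Q)=\mathbb E\sum_{t\ge0}r_t^p. \tag{1}
$$
The objective $\mathcal R^p$ has a stationary optimal policy $Q^{\mathrm Rp}$. They choose $p=2$ because (1) then matches the minimax rate $\sqrt T$. In their experiments, $Q^{\mathrm{R2}}$ clearly beats Thompson Sampling $Q^{\mathrm{TS}}$ (Thompson 1933), although they caution that minimizing a bound need not minimize regret.

For a fixed smooth prior, the bound (1) is very loose. Lai (1987) showed that the optimal regret $\mathcal R_T^*=\inf_Q\mathcal R_T(Q)$ grows as a constant times $\log^2T$; see also Kaufmann (2018) and Atsidakou et al. (2023). Recent work compares Thompson Sampling sharply with optimal policies, for the number of mistakes (Sellke and Valiant 2026) and for high-dimensional linear bandits (Singhvi et al. 2026). Powers of the per-round regret also drive information-directed sampling (Russo and Van Roy 2018, Kirschner et al. 2021) and the generalized information ratio (Lattimore and György 2021).

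These analyses do not cover $Q^{\mathrm Rp}$, which is defined only through a Bellman equation. To our knowledge, (1) is the only available regret guarantee for this policy.

**Main contributions and overview of key ideas.** Consider two Gaussian arms with unit reward variance and independent Gaussian priors. Let $L$ be the prior density at zero of the difference between their means, so that Lai's asymptotic formula reads $\mathcal R_T^*\sim L\log^2T$.

- **The price of the power $p$ is exactly $p$.** For $1<p<3$, we prove $\mathcal R_T(Q^{\mathrm Rp})\sim pL\log^2T$ (Theorem 1).
- **The ranking reverses.** The same accounting gives $\mathcal R_T(Q^{\mathrm{TS}})\sim L\log^2T$. Thus $Q^{\mathrm{R2}}$ is asymptotically worse than Thompson Sampling by a factor of two.
- **The critical power is three.** For $p\ge3$, we prove $\mathcal R_T(Q^{\mathrm Rp})=T^{(p-3)/(p-1)+o(1)}$ (Theorem 2).

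The following heuristics explain both results. Write $r=\delta+e$, where $\delta$ is the regret of the greedy arm and $e$ is the extra cost of exploring. If the greedy arm were known, its pulls would only pass time, and the planner would minimize $(\delta+e)^p/e$, the cost per unit of exploration. The minimum is at $r=pe$. Since the total exploration cost is $L\log^2T$, the regret is $pL\log^2T$.

In fact the greedy arm is known only to some precision $N$. Suppose it is wrong with small probability $\rho$. Its residual uncertainty slows the resolution of future near-ties, which adds about $\rho N^{-1}\sum_{j\le N}j^{(1-p)/2}$ to the objective. Waiting $N$ more rounds removes a constant fraction of this amount and costs about $N\rho^p$. At the usual learning rate $\rho\approx1/N$, waiting pays precisely when $p>3$. Learning then slows to $\rho\approx N^{-2/(p-1)}$.

Section 2 sets up the model. Section 3 compares the problem with a one-armed bandit. Section 4 treats $p<3$, and Section 5 treats $p\ge3$. Section 6 contains the proofs.

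## 2. Preliminaries

### 2.1. Gaussian bandits

Arm $k\in\{1,2\}$ yields $N(\theta_k,1)$ rewards, and $\theta_1,\theta_2$ have independent nondegenerate Gaussian priors. Let $n_k$ be the posterior precision of $\theta_k$, which increases by one with each pull. The gap $\Delta=\theta_1-\theta_2$ has posterior $N(m,1/\nu)$, where
$$\nu=\frac{n_1n_2}{n_1+n_2}.$$
A pull increases $\nu$ by less than one. The state is $\pi=(m,n_1,n_2)$.

Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail, and put
$$
y=m\sqrt\nu,\qquad \rho=e^{-y^2/2},\qquad f=\sqrt\nu\,\phi(y),\qquad \psi(y)=\phi(y)-y\bar\Phi(y).
$$
Thus $f$ is the posterior density of $\Delta$ at zero, and $L$ is its value under the prior. If arm 2 is pulled with probability $q$, the expected regret of the round is
$$
r=\frac{\psi(y)}{\sqrt\nu}+qm=\delta+e,\qquad \delta=\frac{\psi(|y|)}{\sqrt\nu}\asymp\frac{\rho}{(1+y^2)\sqrt\nu}. \tag{2}
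$$
Here $e\ge0$, and $e=qm$ when $m\ge0$. The process $\delta_t$ is the minimum of the two arms' posterior expected regrets, each a martingale. Hence $\mathbb E\delta_t$ is nonincreasing.

Fix $p>1$, and let $V(\pi)$ be the minimal value of $\mathcal R^p$ from state $\pi$. This Markov decision process has a compact action set, a nonnegative continuous cost, and weakly continuous transitions. It therefore has a stationary Borel policy that is optimal from every state (Bertsekas and Shreve 1978, Chapter 9). We let $Q^{\mathrm Rp}$ be any such policy.

Constants in $\lesssim$ and $\asymp$ may depend on the prior, on $p$, and on fixed auxiliary parameters. We write $\ell=\log T$.

### 2.2. A Brownian view

We use the classical device of indexing the posterior by its precision; see, e.g., Chernoff and Ray (1965). Starting from $\pi$, let $B$ be a Brownian motion independent of $\Delta$, and set
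$$
y(u)=\frac{\nu m+\Delta(u-\nu)+B(u-\nu)}{\sqrt u},\qquad u\ge\nu. \tag{3}
$$
Given this path up to $u$, the gap has law $N(y(u)/\sqrt u,1/u)$. The posterior mean has independent centered Gaussian increments, with variance $1/u-1/u'$ between $u$ and $u'$. These are exactly the transitions of the bandit.

We may therefore realize every policy with $y_t=y(\nu_t)$. We call $\nu_t$ the *clock*. Its readings are stopping times once the policy's randomization is included in the initial $\sigma$-field. Subscripts denote rounds, and parentheses denote clock values.

For $k=u/\nu$ we have $y(u)\sim N(y\sqrt k,k-1)$, so for $\lambda>0$,
$$
\mathbb E_\pi\rho(u)^\lambda=[1+\lambda(k-1)]^{-1/2}\rho^{\lambda k/[1+\lambda(k-1)]}. \tag{4}
$$
Consequently $f(u)$ is a martingale, and $\rho(u)^\lambda$ is a supermartingale for $\lambda\le1$. For such $\lambda$, any $u>0$, and any stopping time $\tau\ge\nu$,
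$$
\mathbb E_\pi[\rho(\tau)^\lambda;\,u\le\tau<\infty]\lesssim(\nu/u)^{1/2}\rho^\lambda. \tag{5}
$$

Let $\mathbb P^0$ be the law obtained by setting $\Delta=0$ in (3) and running the same policy. By Bayes' rule, its density with respect to $\mathbb P_\pi$ is $f(u)/f$ up to clock $u$, and $f_t/f$ up to round $t$.

## 3. The Pace of Exploration

### 3.1. Cost per pull

Define the smallest cost per pull of arm 2 by
$$c=\min_{0<q\le1}\frac{r^p}{q}=\nu^{-p/2}h(y),$$
and denote the minimizer by $q^*$. For $p=2$, this is the one-armed calculation of Qu et al. (2025). It is also the two-action trade-off in information-directed sampling (Russo and Van Roy 2018, Kirschner et al. 2021).

Let $y_p>0$ solve $\psi(y_p)=(p-1)y_p$, and put $\kappa_p=p^p/(p-1)^{p-1}$. Differentiation gives
$$
(q^*,h(y))=\begin{cases}\big(1,\ \psi(-y)^p\big),&y\le y_p,\\[2pt] \Big(\dfrac{\psi(y)}{(p-1)y},\ \kappa_p\,y\,\psi(y)^{p-1}\Big),&y\ge y_p.\end{cases} \tag{6}
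$$
The *slack* of a round is $S=r^p-qc\ge0$. For $y\ge y_p$,
$$
S/r^p=1-\kappa_p\,(e/r)(1-e/r)^{p-1}, \tag{7}
$$
which vanishes only when $r=pe$.

The function $h$ is continuously differentiable and piecewise smooth. It and its first two derivatives are bounded by a polynomial times $e^{-(p-1)y^2/2}$. By Itô's formula, $c(u)-\int_\nu^u\dot c(v)\,dv$ is a martingale, where
$$\dot c(u)=\tfrac12u^{-p/2-1}\big[h''(y(u))+y(u)h'(y(u))-ph(y(u))\big].$$
For every $\lambda\in(0,p-1)$, it follows that
$$
c(u)+u|\dot c(u)|\lesssim u^{-p/2}\rho(u)^\lambda. \tag{8}
$$

### 3.2. One-armed approximation

Put
$$G(u)=\mathbb E_\pi c(u),\qquad F(\pi)=\sum_{j=n_2,n_2+1,\dots}G(j).$$
This is the cost of always playing $q^*$ if $\theta_1$ is first revealed, since the clock then equals $n_2$.

**Proposition 1 (One-armed approximation).** *Let $\lambda=\min\{1,3(p-1)/4\}$. Let $\beta=(p-1)/2$ if $p<3$, let $\beta\in(0,1)$ be arbitrary if $p=3$, and let $\beta=1$ if $p>3$. Every state satisfies $V(\pi)\lesssim\nu^{1-p/2}\rho^\lambda$. If $N=n_1\ge n_2$, then under $Q^{\mathrm Rp}$,*
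$$
|V(\pi)-F(\pi)|+\mathbb E_\pi\sum_{t\le2N}S_t\lesssim\nu^{1-p/2}\rho^\lambda(\nu/N)^\beta.
$$

In particular, $V$ is finite for every $p>1$ under a Gaussian prior.

### 3.3. Keeping pace

Divide the rounds $s\ge1$ into blocks $[t,2t)$ with $t=1,2,4,\dots$. In this subsection and in Section 4, we relabel the arms at the start of each block so that $n_{1,t}\ge n_{2,t}$. Throughout the block,
$$
n_{1,s}\ge t/2\ge s/4,\qquad n_{2,s}\le3n_{1,s},\qquad n_{2,s}/4\le\nu_s\le n_{2,s}. \tag{9}
$$
Fix $\varepsilon\in(0,1/4)$. Round $s$ is *on pace* if $S_s\le\varepsilon r_s^p$, and *off pace* otherwise.

**Proposition 2 (Keeping pace).** *Under $Q^{\mathrm Rp}$, the expected regret of the off-pace rounds before $T$ is at most*
$$
2\varepsilon\mathcal R_T+O(\ell)\quad\text{if }p<3,\qquad 2\varepsilon\mathcal R_T+T^{(p-3)/(p-1)+o(1)}\quad\text{if }p\ge3.
$$

## 4. Bellman and Thompson in the Long Run

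We next isolate the rounds that determine the constant in front of $\ell^2$. Call a round $1\le s<T$ *regular* if
$$
y_s\ge\ell^{1/4},\qquad \rho_s\ge\nu_s/T,\qquad \rho_s\ge(\nu_s/s)^2.
$$
For a fixed constant $C$, call it *tame* if
$$r_s\le C\nu_s^{-1/2}\min\{\rho_s,\ q_s(1+y_s^+)\}.$$

**Proposition 3 (Exploration accounting).** *The following hold for any policy, which may depend on $T$.*

*(a) The expected regret of the tame rounds that are not regular is $o(\mathcal R_T+\ell^2)$.*

*(b) $\mathbb E\sum_{s\text{ regular}}e_s\le(1+o(1))L\ell^2$.*

*(c) Suppose $\mathcal R_T=O(\ell^2)$. Let $\mathcal G$ be a set of regular rounds, with membership of each round determined by the preceding history. Then*
$$
\mathbb E\sum_{s\in\mathcal G}e_s+\mathbb E\sum_{s<T,\ s\notin\mathcal G}r_s\ge(1-o(1))L\ell^2.
$$

With $\mathcal G=\emptyset$, part (c) is Lai's lower bound. The stronger form says that the greedy regret $\delta_s$ in regular rounds is paid on top of that bound.

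**Theorem 1 (Price of stationarization).** *We have $\mathcal R_T^*\sim\mathcal R_T(Q^{\mathrm{TS}})\sim L\log^2T$. For every $1<p<3$,*
$$
\lim_{T\to\infty}\frac{\mathcal R_T(Q^{\mathrm Rp})}{\mathcal R_T^*}=p.
$$
*In particular, $\mathcal R_T(Q^{\mathrm{R2}})/\mathcal R_T(Q^{\mathrm{TS}})\to2$.*

**Remark 1 (Scope of the comparison).** The constant $L$ is Lai's, and the first sentence of the theorem is included to make the comparison self-contained. The theorem fixes the prior and lets $T$ grow. It is consistent with the advantage of $Q^{\mathrm{R2}}$ over short horizons, and with the worst-case argument for $p=2$ in Qu et al. (2025).

## 5. Beyond the Cube

Let $p>3$, and put $\gamma=2/(p-1)$ and $\zeta=\gamma/(2p)$. The arm labels are now fixed. A family of states indexed by $T$ has *level* $a>0$ if
$$
\nu\asymp\ell,\qquad y\sim\sqrt{2a\ell},\qquad N=n_1\ge T^\zeta.
$$
In such states, arm 1 leads, $n_2\sim\nu$, and $f=T^{-a+o(1)}$. An estimate valid for every such family is automatically uniform over states that satisfy these relations uniformly.

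The difference $X=V-F$ measures what the planner loses by not knowing the leader's mean. The next result shows that this loss is positive, and that waiting can reduce it.

**Proposition 4 (Value of waiting).** *For $p>3$, states of level $a$ satisfy*
$$
T^{-o(1)}\min\{N^{-1},T^{-a/\gamma}\}\le X(\pi)/f\le T^{-a/\gamma+o(1)}.
$$

**Theorem 2 (Phase transition).** *For every $p\ge3$,*
$$
\mathcal R_T(Q^{\mathrm Rp})=T^{(p-3)/(p-1)+o(1)}.
$$

**Remark 2 (What is not covered).** At $p=3$, we obtain subpolynomial regret but not its exact order. We also do not treat more than two arms or non-Gaussian rewards, where the single clock of Section 2.2 is unavailable.

## 6. Proofs

### Proof of Proposition 1

Consider the policy that, in every round, labels the less precise arm as arm 2 and plays $q^*$. Each round costs $q^*c$, so the total cost is the expected sum of $c$ over the pulls of the less precise arm. Each arm is pulled at most once at each precision $j\ge\nu$. If it is the less precise arm at that moment, the clock lies in $[j/2,j]$. By (5) and (8),
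$$
V(\pi)\lesssim\sum_{j\ge\nu}j^{-p/2}(\nu/j)^{1/2}\rho^\lambda\lesssim\nu^{1-p/2}\rho^\lambda.
$$
It follows that $Q^{\mathrm Rp}$ pulls both arms infinitely often almost surely. Otherwise the clock would stay bounded, $\delta_t$ would stay away from zero, and the cost would be infinite.

Now fix the labels, with $N=n_1\ge n_2$. Let $\tau_j$ be the clock reading at the start of the round in which arm 2 is pulled at precision $j$. For any policy that makes this pull almost surely,
$$
u_j:=\frac{jN}{j+N}\le\tau_j\le j,\qquad \mathbb E_\pi\sum_{t:\,n_{2,t}=j}q_tc_t=\mathbb E_\pi c(\tau_j).
$$
For $j\le3N$, we have $u_j\ge j/4$ and $j-u_j\le j^2/N$. Optional stopping, (5), and (8) give
$$
|\mathbb E_\pi c(\tau_j)-G(j)|\le\int_{u_j}^j\mathbb E_\pi|\dot c(u)|\,du\lesssim\frac{\sqrt\nu\rho^\lambda}{N}\,j^{(1-p)/2}. \tag{10}
$$
The same bounds give
$$
\sum_{j>3N}G(j)\lesssim\sqrt\nu\rho^\lambda N^{(1-p)/2}. \tag{11}
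$$
Let $\mathcal E=\nu^{1-p/2}\rho^\lambda(\nu/N)^\beta$. Both (11) and the sum of (10) over $n_2\le j\le3N$ are $O(\mathcal E)$. Applying these estimates to $Q^{\mathrm Rp}$ yields
$$
V(\pi)\ge\mathbb E_\pi\sum_{t:\,n_{2,t}\le3N}S_t+\sum_{j\le3N}\mathbb E_\pi c(\tau_j)\ge\mathbb E_\pi\sum_{t\le2N}S_t+F(\pi)-O(\mathcal E). \tag{12}
$$

For the reverse inequality, play $q^*$ until the precision of arm 2 exceeds $3N$, and then play optimally. The switch occurs almost surely, because $q^*$ is pathwise bounded away from zero on bounded clock intervals. The first phase costs at most $F(\pi)+O(\mathcal E)$ by (10).

At the switch, the clock is of order $N$. By the bound on $V$ and (5), the second phase has expected cost $O(N^{1-p/2}(\nu/N)^{1/2}\rho^\lambda)=O(\mathcal E)$. Thus $V\le F+O(\mathcal E)$. Together with (12), this proves the proposition. ∎

### Proof of Proposition 2

Condition on the state at the start of the block $[t,2t)$, and write $x=\nu_t/t$. By Hölder's inequality and Proposition 1, the conditional off-pace regret in the block is at most
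$$
t^{1-1/p}\Big(\varepsilon^{-1}\mathbb E_{\pi_t}\sum_{t\le s<2t}S_s\Big)^{1/p}\lesssim\sqrt{\nu_t}\,\big(\rho_t^\lambda x^{\beta+1-p}\big)^{1/p}.
$$
Fix $\lambda'\in(0,\lambda)$ and put $\eta=(\lambda-\lambda')/2$. By (2),
$$\rho_t^\lambda\lesssim\rho_t^\eta(\sqrt{\nu_t}\delta_t)^{\lambda'}=\rho_t^\eta x^{\lambda'}(t\delta_t/\sqrt{\nu_t})^{\lambda'}.$$
Young's inequality with exponents $p/\lambda'$ and $p/(p-\lambda')$ therefore bounds the conditional off-pace regret by
$$
\varepsilon t\delta_t+C\sqrt{\nu_t}\,\rho_t^{\eta/p}x^\xi,\qquad \xi=\frac{\lambda'+\beta+1-p}{p-\lambda'}.
$$

Since $t\,\mathbb E\delta_t\le2\sum_{t/2<s\le t}\mathbb E\delta_s$, the first terms sum in expectation to at most $2\varepsilon\mathcal R_T$. For the second terms, split according to $\nu_t\in[u,2u)$ with $u=2^i\nu_0\lesssim t$. Applying (5) from the prior gives
$$
\mathbb E\big[\sqrt{\nu_t}\,\rho_t^{\eta/p}x^\xi\big]\lesssim\sum_u(u/t)^\xi.
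$$

If $p<3$, choose $\lambda'\in((p-1)/2,\lambda)$. Then $\xi>0$, so each of the $O(\ell)$ blocks contributes $O(1)$.

If $p\ge3$, then $\lambda=1$ and $\xi<0$, and the blocks contribute $O(T^{-\xi})$ in total. Letting $\lambda'\uparrow1$, and $\beta\uparrow1$ when $p=3$, sends $-\xi$ to $(p-3)/(p-1)$. ∎

### Proof of Proposition 3

**Part (a).** We treat the three ways in which regularity can fail.

- A tame round with $y_s<\ell^{1/4}$ has $r_s\lesssim\ell^{1/4}q_s/\sqrt{n_{2,s}}$. Each arm is pulled at most once at each precision, and $n_{2,s}\le4\nu_T$. These rounds contribute $O(\ell^{1/4}\mathbb E\sqrt{\nu_T})$.
- A tame round with $\rho_s<\nu_s/T$ has $r_s\lesssim\sqrt{\nu_T}/T$.
- A tame round with $y_s\ge\ell^{1/4}$ and $\rho_s<(\nu_s/s)^2$ has $r_s\lesssim e^{-\sqrt\ell/4}\sqrt{\nu_T}/s$.

The total is $O(\ell^{1/4}\mathbb E\sqrt{\nu_T})$. The clock never exceeds the precision of the inferior arm, so $\mathbb E[\nu_T|\Delta|]\le\mathcal R_T+O(1)$. With $D=\max\{|\Delta|,1/T\}$, Cauchy–Schwarz gives
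$$
(\mathbb E\sqrt{\nu_T})^2\le\mathbb E[\nu_TD]\,\mathbb E[1/D]\lesssim(1+\mathcal R_T)\ell.
$$
Finally, $\ell^{3/4}\sqrt{1+\mathcal R_T}=o(\mathcal R_T+\ell^2)$.

**Part (b).** In a regular round, (9) gives
$$
\nu_s/n_{1,s}\le4\sqrt{\rho_s}=o(1), \tag{13}
$$
so $\nu_s=(1-o(1))j$, where $j=n_{2,s}\le2T$. Also $m_s^2\le2\log(T/\nu_s)/\nu_s$. Since $y_s\ge\ell^{1/4}$, the posterior probability that $|\Delta/m_s-1|\le\ell^{-1/8}$ tends to one. Hence, uniformly,
$$
m_s\le(1+o(1))\,\mathbb E_{\pi_s}[\Delta;\,0<\Delta\le d_j],\qquad d_j^2=(2+o(1))\frac{\log(2T/j)}{j},
$$
with $d_j$ deterministic.

Now $e_s=q_sm_s$, and the action is independent of $\Delta$ given the history. Each of the two arms is pulled at most once at each precision. The prior density of the gap is Lipschitz and equals $L$ at zero under either labeling. Therefore
$$
\mathbb E\sum_{s\text{ regular}}e_s\le(1+o(1))\sum_{\text{arms}}\ \sum_{j\le2T}\Big(\frac L2d_j^2+Cd_j^3\Big)=(1+o(1))L\ell^2.
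$$
The last step uses $\sum_j\log(2T/j)/j\sim\ell^2/2$ and $\sum_jd_j^3=O(\ell^{3/2})$.

**Part (c).** Consider the truncated regret
$$
\Lambda=\mathbb E\sum_{s<T}|\Delta|\,\mathbf 1\{\text{round $s$ pulls the inferior arm at a precision}\le2\ell/\Delta^2\}.
$$
We first show that $\Lambda\ge(1-o(1))L\ell^2$.

Fix a small $\eta>0$, and let $I$ be the event $T^{\eta-1/2}\le|\Delta|\le T^{-\eta}$. On $I$, put $H=\log(T\Delta^2)\ge2\eta\ell$ and $U=2(1-\eta)^4H/\Delta^2\le T$. Let $I'$ be the event that $|B(u-\nu_0)|\le\ell^{1/4}\sqrt u$ for all $u\in[\nu_0,T]$. It is independent of $\Delta$, and its probability tends to one by the law of the iterated logarithm.

On $I\cap I'\cap\{\nu_T\le U\}$, equation (3) gives $|y_T|\le(1-\eta)\sqrt{2H}$ for large $T$. Hence
$$
\delta_T\gtrsim U^{-1/2}e^{-(1-\eta)H}\gtrsim\frac{T^{2\eta^2}}{\sqrt\ell\,T|\Delta|}.
$$
Because $T\,\mathbb E\delta_T\le\mathcal R_T=O(\ell^2)$ and $|\Delta|U\le2\ell/|\Delta|$, the expectation of $|\Delta|U$ on this event tends to zero. If instead $\nu_T>U$, the inferior arm has been pulled at least $U-O(1)$ times at precisions at most $U$. Consequently,
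$$
\Lambda\ge\mathbb P(I')\,\mathbb E[|\Delta|U;I]-O(1)=\big((1-\eta)^4(1-4\eta)-o(1)\big)L\ell^2.
$$
Letting $\eta\downarrow0$ proves the claim.

Every round contributes at most $r_s$ to $\Lambda$, conditionally on the history. In a regular round, arm 2 contributes at most $q_s(m_s+\delta_s)=(1+o(1))e_s$. The posterior density on the negative axis is at most $f_s$, so by (2) and (13), arm 1 contributes at most
$$
f_s\ell/n_{1,s}\lesssim\delta_s\,y_s^2\sqrt{\rho_s}\,\ell=o(\delta_s).
$$
Thus $\Lambda$ is at most the left side of (c) plus $o(\mathcal R_T)$. ∎

### Proof of Theorem 1

Thompson Sampling has $q=\bar\Phi(y)$, and hence $r=\phi(y)/\sqrt\nu$. Every round is tame. In regular rounds, $e/r=y\bar\Phi(y)/\phi(y)\to1$ uniformly. Proposition 3(a) and (b) give $\mathcal R_T(Q^{\mathrm{TS}})\le(1+o(1))L\ell^2$. Applying (c) with $\mathcal G=\emptyset$ to policies within one of $\mathcal R_T^*$ gives the matching lower bound.

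Now consider $Q^{\mathrm Rp}$, for any $p>1$. Let $b=\psi(-y)/\sqrt\nu\le(1+y^+)/\sqrt\nu$ be the regret of arm 2. By (6), $c\lesssim\delta^{p-1}b$, so an on-pace round satisfies
$$r^p\le2qc\lesssim\delta^{p-1}qb.$$
Since $r\ge\delta$ and $r\ge qb$, it follows that $r\lesssim qb$ and $r\lesssim\delta$. Thus on-pace rounds are tame.

Let $\mathcal G$ be the set of regular on-pace rounds. By (7), these rounds satisfy $|r_s/e_s-p|\le\omega(\varepsilon)$, where $\omega(\varepsilon)$ is finite and tends to zero with $\varepsilon$. Proposition 3(a) and (b) yield
$$
(1-o(1))\mathcal R_T\le(p+\omega(\varepsilon)+o(1))L\ell^2+\mathbb E\sum_{s<T\text{ off pace}}r_s. \tag{14}
$$

Suppose $p<3$. Proposition 2 and $\varepsilon\downarrow0$ give $\limsup\mathcal R_T/(L\ell^2)\le p$. For fixed $\varepsilon$, the rounds outside $\mathcal G$ therefore have expected regret at most $(2p\varepsilon+o(1))L\ell^2$. By Proposition 3(c), for small $\varepsilon$,
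$$
\mathcal R_T\ge(p-\omega(\varepsilon))\,\mathbb E\sum_{s\in\mathcal G}e_s\ge(p-\omega(\varepsilon))(1-2p\varepsilon-o(1))L\ell^2.
$$
Let $\varepsilon\downarrow0$. ∎

### Proof of Proposition 4

For $p>3$, Proposition 1 gives
$$
V\lesssim f,\qquad\text{and}\qquad |X|\lesssim f/n_1\ \text{ whenever }n_1\ge n_2. \tag{15}
$$
By the Markov property, a pull of arm 1 leaves $F$ unchanged in expectation. A pull of arm 2 lowers its expectation by $\bar c:=G(n_2)$.

**Upper bound.** Pull arm 1 for $W=\lceil T^{a/\gamma}\rceil$ rounds, and then play optimally. During the wait, $y_t$ is Gaussian with mean at least $y$ and variance at most $n_2/N\le T^{-\zeta/2}$. Each of these rounds therefore has expected cost $O(\psi(y-1)^p)=T^{-ap+o(1)}$. By (15) and the martingale property of $f$,
$$
X(\pi)\le WT^{-ap+o(1)}+Cf/W\le fT^{-a/\gamma+o(1)}.
$$

**Lower bound at small levels.** Let $a<\zeta/(5p)$ and $J=T^a$. Call a term *negligible* if it is $O(T^{-\eta}f/N)$ for some $\eta>0$. By (10), (11), and the first inequality in (12), up to a negligible term,
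$$
X(\pi)\ge\sum_{j\le J}[\mathbb E_\pi c(\tau_j)-G(u_j)]+\sum_{j\le J}[G(u_j)-G(j)]. \tag{16}
$$

*The first sum is negligible.* Let $W$ now be the number of rounds with $n_{2,t}\le J$ under $Q^{\mathrm Rp}$. For $j\le J$,
$$\tau_j-u_j\le\frac{j^2}{N}\min\{1,W/N\}.$$
By (8), $|\dot c(u)|\lesssim u^{-(p+3)/2}f(u)$. By the change of measure,
$$\mathbb E_\pi\int_{u_j}^{\tau_j}f(u)\,du=f\,\mathbb E^0(\tau_j-u_j).$$
Since $\sum_jj^{(1-p)/2}<\infty$, the first sum in (16) is $O\big((f/N)\,\mathbb E^0\min\{1,W/N\}\big)$.

Apply the Brownian maximal inequality to (3) on dyadic intervals. Outside an event of $\mathbb P^0$-probability $O(\ell e^{-y^2/4})=T^{-a/2+o(1)}$, we have $|y(u)|\le2y$ for all $u\le J$. In that case, for $t<W$,
$$\delta_t^p/f_t\ge J^{-(p+1)/2}T^{-4a(p-1)-o(1)}\ge T^{-5pa}.$$
On the other hand, $\mathbb E^0\sum_t\delta_t^p/f_t\le V/f\lesssim1$. Therefore
$$\mathbb E^0\min\{1,W/N\}\lesssim T^{-a/2+o(1)}+T^{5pa-\zeta},$$
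and the first sum is negligible.

*The second sum is positive.* For $u\le3\nu$, equations (4) and (8) with $\lambda=2$ give $|G'(u)|\lesssim\rho^{6/5}$. The terms with $j\le3\nu$ are thus negligible in total.

For $u\ge2\nu$, put $K=y^2\nu\asymp\ell^2$. The change of measure gives
$$
G(u)=fu^{-(p+1)/2}\,\mathbb E^0\frac{h(y(u))}{\phi(y(u))},\qquad y(u)\sim N\big(\sqrt{K/u},\,1-\nu/u\big)\text{ under }\mathbb P^0.
$$
Here $0<h(z)/\phi(z)\lesssim e^{-z^2/2}$, and the variance lies in $[1/2,1]$. Differentiating the Gaussian density yields
$$
|G^{(i)}(u)|\lesssim fu^{-(p+1)/2-i}e^{-K/(6u)},\qquad i=0,1,2. \tag{17}
$$
Moreover, $G(u)\gtrsim fK^{-(p+1)/2}$ on $[K,2K]$.

Since $J^2\le N$, the mean value theorem gives $G(u_j)-G(j)=-j^2G'(v_j)/(N+j)$ for some $v_j\in[j-1,j]$. Let $[v,v']$ be the union of the intervals $[j-1,j]$ with $3\nu<j\le J$. By (17),
$$
N\sum_{3\nu<j\le J}[G(u_j)-G(j)]=-\int_v^{v'}u^2G'(u)\,du+O(fK^{(1-p)/2})+O(fJ/N).
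$$
Integration by parts gives
$$
-\int_v^{v'}u^2G'(u)\,du\ge2\int_K^{2K}uG(u)\,du-v'^2G(v')\gtrsim fK^{(3-p)/2},
$$
because $v'^2G(v')=O(fJ^{(3-p)/2})$. This dominates both error terms. Hence $X(\pi)\ge T^{-o(1)}f/N$, as required.

**Passing to higher levels.** Suppose the lower bound holds at level $a'$, and let
$$
a'<a<\gamma(p-2)a'. \tag{18}
$$
We prove it at level $a$. This suffices, because $\gamma(p-2)>1$ for $p>3$, so finitely many such steps reach any level.

Let $\pi$ have level $a$, and put $w=\min\{N^{-1},T^{-a/\gamma}\}$. Note that $T^{-a/\gamma}/N\le w$. Run $Q^{\mathrm Rp}$ until the first round $\sigma$ at which $y_t\le\sqrt{2a'\ell}$ or $\nu_t\ge16^k\nu$, where $k$ is a constant. This time is finite under $\mathbb P_\pi$, and also under $\mathbb P^0$, since the two laws are equivalent on bounded clock intervals. Up to $\sigma$, both $\nu_t$ and $n_{2,t}$ are of order $\ell$. In particular,
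$$\mathbb E^0\sum_{t<\sigma}q_t\lesssim\ell. \tag{19}$$

We claim that, for large enough $k$, the state $\pi_\sigma$ has level $a'$ outside an event of $\mathbb P^0$-probability $O(T^{-a/\gamma-1})$. Except with superpolynomially small probability, $B$ varies by at most $\ell^{3/4}$ on every unit interval in the relevant range. By (3), $y(u)$ then varies by $O(\ell^{1/4})$ on every such interval.

On this event, either $\pi_\sigma$ has level $a'$, or $y(u)\ge\sqrt{a'\ell}$ throughout $[\nu,16^k\nu]$. In the latter case, $\sum_{i=1}^ky(16^i\nu)\ge k\sqrt{a'\ell}$. Under $\mathbb P^0$, this sum is Gaussian with mean at most $y/3$ and variance at most $2k$. Taking $k$ large proves the claim.

Stopping the recursions for $V$ and $F$ at $\sigma$, and then changing measure, gives
$$
\frac{X(\pi)}f=\Sigma+\mathbb E^0\sum_{t<\sigma}q_t\frac{c_t-\bar c_t}{f_t}+\mathbb E^0\frac{X(\pi_\sigma)}{f_\sigma},\qquad \Sigma:=\mathbb E^0\sum_{t<\sigma}\frac{S_t}{f_t}\ge0. \tag{20}
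$$

For $t<\sigma$, we have $\rho_t\le T^{-a'}$, $n_{2,t}-\nu_t\lesssim\ell^2/N$, and $n_{2,t}/\nu_t=1+o(1)$. Apply (4) and (8) with $\lambda$ arbitrarily close to $p-1$ to obtain
$$
\frac{|c_t-\bar c_t|}{f_t}\le\frac1{f_t}\int_{\nu_t}^{n_{2,t}}\mathbb E_{\pi_t}|\dot c(u)|\,du\le\frac{T^{-a'(p-2)+o(1)}}N.
$$
By (18) and (19), the middle term of (20) is $O(T^{-\eta}w)$ for some $\eta\in(0,1)$. For the last term, use the induction hypothesis when $\pi_\sigma$ has level $a'$, and (15) otherwise. We obtain
$$
\frac{X(\pi)}f\ge\Sigma+T^{-o(1)}\,\mathbb E^0\min\{n_{1,\sigma}^{-1},T^{-a'/\gamma}\}-O(T^{-\eta}w). \tag{21}
$$

It remains to show that making $n_{1,\sigma}$ large requires a large slack $\Sigma$. Let $\sigma'$ be the minimum of $\sigma$ and the first round with $y_t>y+\ell^{1/4}$. By (3), $\mathbb P^0(\sigma'<\sigma)\to0$. For $t<\sigma'$, we have $\rho_t\ge T^{-a-o(1)}$, and one of the following holds.

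- $q_t\ge q_t^*/2$, in which case $q_t\ge T^{-a-o(1)}$ by (6).
- $q_t<q_t^*/2$, in which case $e_t/r_t\le1/(2p-1)$. Then (7) gives $S_t\gtrsim\delta_t^p$, so $S_t/f_t\ge T^{-2a/\gamma-o(1)}$.

Together with (19), this gives
$$
\mathbb E^0\sigma'\le T^{a+o(1)}+T^{2a/\gamma+o(1)}\Sigma.
$$
If $\Sigma\ge w$, then (21) proves the lower bound. Otherwise, since $\gamma<1$, we have $\mathbb E^0\sigma'\le T^{a/\gamma+o(1)}$. By Markov's inequality, $n_{1,\sigma}\le N+\sigma\le T^{o(1)}/w$ with $\mathbb P^0$-probability at least $1/2$. The second term of (21) is then at least $T^{-o(1)}w$. ∎

### Proof of Theorem 2

The upper bound follows from (14) and Proposition 2. For $p=3$, the lower bound is trivial. Let $p>3$, and fix $a>\gamma$ such that (18) holds with $a'=\gamma$.

**The policy lingers at level $a$.** Start from a state of level $a$ with $N\le2T$, and define $\sigma$ and $\sigma'$ as in the previous proof. On $\{\sigma\le T\}$, we have $n_{1,\sigma}\le3T$. Comparing (21) with the upper bound of Proposition 4 gives
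$$
\frac{\mathbb P^0(\sigma\le T)}{3T}\le T^{-a/\gamma+o(1)}.
$$
Since $a>\gamma$, it follows that $\mathbb P^0(\sigma'\ge T)\to1$. For $t<\sigma'$, equation (2) gives $\delta_t/f_t\gtrsim\ell^{-2}$. Hence
$$
\mathbb E_\pi\sum_{t<T}\delta_t=f\,\mathbb E^0\sum_{t<T}\frac{\delta_t}{f_t}\ge T^{1-a-o(1)}. \tag{22}
$$

**The policy reaches level $a$.** Now start from the prior, and consider the event $\{1\le\Delta\le2\}$. Almost surely $\nu_t\to\infty$, $m_t\to\Delta$, and $r_t\to0$, the last because $\sum_tr_t^p<\infty$. On this event, $r_t\ge q_tm_t$ forces $q_t\to0$. The martingale strong law then gives $n_{2,t}/t\to0$. Therefore $\nu_t\sim n_{2,t}$ and $y_t\sim\Delta\sqrt{n_{2,t}}$.

For $i=1,2$, let $\sigma_i$ be the first round with $y_t\ge\sqrt{ia\ell}$. Almost surely on the same event, as $T\to\infty$,
$$
\nu_{\sigma_i}\sim n_{2,\sigma_i}\sim\frac{ia\ell}{\Delta^2},\qquad y_{\sigma_2}\sim\sqrt{2a\ell},\qquad \min_{t\le\sigma_2}\delta_t\ge T^{-a-o(1)}.
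$$
By Egorov's theorem, these relations hold uniformly on a subevent of positive probability.

Let $W=\lceil T^\zeta\rceil$. Proposition 1 gives $V(\pi_{\sigma_1})\lesssim T^{-\gamma/2}$ whenever $\sigma_1<\infty$. By (1), the expected regret of the $W$ rounds starting at $\sigma_1$ is
$$O\big(W^{1-1/p}T^{-\gamma/(2p)}\big)=O(T^{-\zeta/p}).$$
So the probability that $\Delta\ge1$ and arm 2 is pulled in those rounds tends to zero. On the subevent above, however, arm 2 must be pulled between $\sigma_1$ and $\sigma_2$. Apart from an event of vanishing probability, we therefore have $n_{1,\sigma_2}\ge W$ there.

We have shown that, with probability bounded away from zero, $\pi_{\sigma_2}$ has level $a$ and $\min_{t\le\sigma_2}\delta_t\ge T^{-a-o(1)}$. These properties are determined by the history at $\sigma_2$. If $\sigma_2\ge T$, they give $\sum_{t<T}\delta_t\ge T^{1-a-o(1)}$ directly. If $\sigma_2<T$, then $n_{1,\sigma_2}\le2T$, and (22) applies to the next $T$ rounds. Thus
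$$
\mathcal R_{2T}(Q^{\mathrm Rp})\ge T^{1-a-o(1)}.
$$
Since $\mathcal R_T$ is increasing in $T$, letting $a\downarrow\gamma$ gives the exponent $1-\gamma=(p-3)/(p-1)$. ∎
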